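\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Chat}{\widehat{C}_{\alpha}}
\newcommand{\Vhat}{\widehat{V}_{\alpha}}
\newcommand{\Vbar}{\overline{V}}
\newcommand{\sbar}{\overline{\sigma}_{\alpha}}
\newcommand{\wbar}{\overline{w}}
\newcommand{\rmean}{\textup{\texttt{RobMean}}}

\begin{document}

\title{\textbf{A short proof of excess CVaR bounds\\under potentially heavy tails}}
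\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holland and Haress (2020) bound the excess conditional value-at-risk (CVaR) of a learner that runs several stochastic gradient processes and selects one by robust validation. We give a short proof of their theorem, for the same algorithm and with the stated constants. Given the mean estimator that the algorithm takes as input, the only concentration result needed is the Azuma--Hoeffding inequality. The main simplification is to measure the error of the empirical quantile by the probability mass it misplaces, so that its distance from the true quantile never has to be controlled. As a result, the local growth and Lipschitz conditions on the distribution function can be dropped, along with the factor they contribute to the bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A learner that is judged by its average loss may still make rare and costly errors. The \emph{conditional value-at-risk} (CVaR) addresses this by averaging over only the worst $\alpha$-fraction of outcomes. For a loss $L(w;z)\geq 0$, a parameter $w\in\WW\subseteq\RR^{d}$, and random data $Z$, it is given by
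\begin{align*}
C_{\alpha}(w) := \frac{1}{\alpha}\,\E\,L(w;Z)\,I_{\{L(w;Z)\geq V_{\alpha}(w)\}},
\qquad
V_{\alpha}(w) := \inf\{v:\PP\{L(w;Z)\leq v\}\geq 1-\alpha\}.
\end{align*}
Holland and Haress \cite{HH} study how to approach $C_{\alpha}^{\ast}:=\inf_{w\in\WW}C_{\alpha}(w)$ when the loss is convex and Lipschitz in $w$, but may have only two finite moments. Their main result \cite[Thm.~4]{HH} says that robustly validated stochastic gradient descent (SGD) on $n$ points has excess CVaR of order $\alpha^{-1}\sqrt{\log(\delta^{-1})/n}$, with probability at least $1-3\delta$.

Most of their proof concerns the empirical quantile used in validation. This quantile is first localized using the inequalities of Okamoto and Bernstein. Its distance from $V_{\alpha}$ is then bounded using the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and a growth condition on the distribution function. Finally, a Lipschitz condition on the same function turns that distance back into a probability. We show that one binomial tail bound can replace all three stages.

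\paragraph{Our contributions}
We prove \cite[Thm.~4]{HH} in a slightly stronger form (Theorem \ref{thm:dynamic}), without using any lemma of \cite{HH}. The proof rests on three observations.
\begin{itemize}
\item The bias caused by a wrong threshold is at most the misplaced mass times the largest misplaced loss. The misplaced mass obeys a distribution-free bound, so neither regularity condition is needed (Theorem \ref{thm:static}).

\item The claimed bound holds for \emph{every} $w\in\WW$ unless $n$ is at least of order $\log(\delta^{-1})/\alpha^{2}$. Beyond that size the misplaced mass is at most $\alpha/2$, so no separate localization is needed.

\item Although losses may be heavy-tailed, their \emph{differences} are bounded. This gives a direct tail bound for each SGD process (Lemma \ref{lem:sgd}), which controls both the best and the worst candidate.
\end{itemize}

\paragraph{Review of related work}
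Two strands of the literature are relevant. The first concerns CVaR estimation. The estimator below, the split of its error into two terms, and the variance bound $\sigma_{\alpha}^{2}$ all come from \cite{HH}. Distribution-free brackets for order statistics are classical; they appear for the value-at-risk in Kolla et al.\ \cite[Prop.~1]{Kolla}, and in the trimmed-mean analysis of Lugosi and Mendelson \cite{LM}. Other heavy-tailed guarantees for CVaR \cite{Prashanth,BE,Mulumudi} concern different procedures. The conference version \cite{HH21} of \cite{HH} keeps the regularity conditions and also considers heavy-tailed gradients, which we do not treat.

The second strand concerns optimization. The joint objective is due to Rockafellar and Uryasev \cite{RU}. Gradient methods were applied to it in \cite{CX,SY}, and \cite{CX} also notes that CVaR inherits the Lipschitz constant of the loss. Our Lemma \ref{lem:sgd} combines the regret calculation of Zinkevich \cite{Zinkevich} with the online-to-batch argument of Cesa-Bianchi, Conconi and Gentile \cite{CCG}; see also \cite{NJLS}. Boosting confidence by validation is standard \cite{SSSS}, and the robust version is due to Holland \cite{Holland}. None of these tools is new. What we add is the way they are combined to shorten the proof.

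\section{Theoretical analysis}

After fixing notation in section \ref{sec:setup}, we analyze the validation step in section \ref{sec:static} and prove the main theorem in section \ref{sec:dynamic}.

\subsection{Preliminaries}\label{sec:setup}

Throughout, $0<\alpha<1/2$, norms are Euclidean, and $[m]:=\{1,\ldots,m\}$. As in \cite{HH}, each $X=L(w;Z)$ has a finite second moment and a continuous distribution function $F$. Thus $F(V_{s})=1-s$ for $0<s<1$. We put $V_{s}:=\infty$ for $s\leq 0$, and omit $w$ when it is fixed.

Assumption A1 of \cite{HH} also asks for constants $0<\gamma<\lambda$ such that $\gamma|h|\leq|F(V_{\alpha}+h)-F(V_{\alpha})|\leq\lambda|h|$ for $|h|\leq 1$. We do not assume this.

We use the Azuma--Hoeffding inequality \cite{Hoeffding,Azuma} in the following form. If $\xi_{1},\ldots,\xi_{m}$ are adapted to a filtration $(\FF_{i})$ and take values in a fixed interval of length $h$, then for either sign and any $x\geq 0$,
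\begin{align}\label{eqn:azuma}
\PP\left\{\pm\sum_{i=1}^{m}\bigl(\xi_{i}-\E[\xi_{i}\mid\FF_{i-1}]\bigr)\geq x\right\}
\leq\exp\left(-\frac{2x^{2}}{mh^{2}}\right).
\end{align}

\subsection{Robust estimation of the CVaR criterion}\label{sec:static}

Let $X_{1},\ldots,X_{N}$ and $Y_{1},\ldots,Y_{M}$ be independent copies of $X\geq 0$.

\begin{algo}[CVaR estimator of \cite{HH}]\label{algo:static}
Let $\Vhat$ be the $r$th smallest of the $Y_{i}$, where $r=\lfloor(1-\alpha)M\rfloor$. Put $X_{i}':=X_{i}I_{\{X_{i}\geq\Vhat\}}$ and return $\Chat:=\rmean[X_{1}',\ldots,X_{N}']/\alpha$.
\end{algo}

The sub-routine $\rmean$ is an input to the algorithm. As in \cite{HH}, it must be a sub-Gaussian mean estimator, and this requirement defines the constant $c$ in all our bounds.
\begin{itemize}
\item[(R)] If $0<\eta\leq 1/4$, $N\geq 8(1+\log(\eta^{-1}))$, and $U_{1},\ldots,U_{N}$ are i.i.d.\ with variance at most $\sigma^{2}$, then with probability at least $1-\eta$,
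\begin{align}\label{eqn:subg}
\bigl|\rmean[U_{1},\ldots,U_{N}]-\E U_{1}\bigr|\leq c\,\sigma\sqrt{\frac{1+\log(\eta^{-1})}{N}}.
\end{align}
\end{itemize}
The sub-routine may be tuned using the level $\eta$, and using $\sigma$ or the true variance. The range of $N$ and $\eta$ in (R) meets all the sample size conditions listed in \cite[Lem.~1]{HH}. Our results hold for any sub-routine satisfying (R); for completeness, the appendix defines and verifies three known examples.

\begin{lem}[Valid sub-routines]\label{lem:subroutines}
Condition \textup{(R)} holds for median-of-means with $c=2\sqrt{2}\,\ee$, and for Catoni's estimator with $c=2$. It holds for soft truncation with $c=\sqrt{2}$, if ``variance'' is replaced by ``second moment.''
\end{lem}

\noindent The relevant variance bound will be
\begin{align*}
\sigma_{\alpha}^{2}:=\E X^{2}I_{\{X\geq V_{2\alpha}\}}-\bigl(\E XI_{\{X\geq V_{\alpha/2}\}}\bigr)^{2}.
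\end{align*}
For sub-routines based on the second moment, take $\sigma_{\alpha}^{2}:=\E X^{2}$ instead, as in \cite{HH}; nothing else changes. The next lemma is all we need to know about the threshold.

\begin{lem}[Good threshold event]\label{lem:bracket}
If $1/M\leq t\leq 1/2$, then $V_{\alpha+t}\leq\Vhat\leq V_{\alpha-t}$ with probability at least $1-(1+\ee^{4t})\exp(-2Mt^{2})$.
\end{lem}
\begin{proof}
If $\Vhat>V_{\alpha-t}$, the number of $Y_{i}\leq V_{\alpha-t}$ is less than $r$, so it falls below its mean $(1-\alpha+t)M$ by at least $Mt$. If $\Vhat<V_{\alpha+t}$, the number of $Y_{i}\leq V_{\alpha+t}$ is at least $r$, so it exceeds its mean $(1-\alpha-t)M$ by at least $Mt-1$. Apply (\ref{eqn:azuma}) to both counts, and use $2(Mt-1)^{2}/M\geq 2Mt^{2}-4t$.
\end{proof}

\begin{thm}\label{thm:static}
Let $3\leq u\leq n\alpha^{2}/4$ and $\sigma\geq\sigma_{\alpha}$. Run Algorithm \ref{algo:static} with $N=\lfloor n/2\rfloor$, $M=\lceil n/2\rceil$, and $\rmean$ satisfying \textup{(R)} at level $\eta=3\ee^{-u}$. With probability at least $1-7\ee^{-u}$,
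\begin{align*}
|\Chat-C_{\alpha}|\leq\frac{\sqrt{2}\,c\,\sigma+V_{\alpha/2}}{\alpha}\sqrt{\frac{u}{n}}.
\end{align*}
\end{thm}
\begin{proof}
Take $t=\sqrt{u/n}\leq\alpha/2<1/4$, and note that $Mt\geq u/(2t)\geq 1$. By Lemma \ref{lem:bracket}, except with probability $(1+\ee)\ee^{-u}\leq 4\ee^{-u}$,
\begin{align*}
V_{2\alpha}\leq V_{\alpha+t}\leq\Vhat\leq V_{\alpha-t}\leq V_{\alpha/2}.
\end{align*}
Condition on values of the $Y_{i}$ for which this holds, and put $X':=XI_{\{X\geq\Vhat\}}$. This variable differs from $XI_{\{X\geq V_{\alpha}\}}$ only when $X$ lies between $\Vhat$ and $V_{\alpha}$. That event has probability at most $t$, and on it $0\leq X\leq V_{\alpha/2}$. Also, $XI_{\{X\geq V_{\alpha/2}\}}\leq X'\leq XI_{\{X\geq V_{2\alpha}\}}$. Hence
\begin{align}\label{eqn:biasvar}
|\E X'-\alpha C_{\alpha}|\leq t\,V_{\alpha/2},
\qquad
\operatorname{var}X'\leq\sigma_{\alpha}^{2}.
\end{align}
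Since $\log 3-1>1/16>u/n$, we have $1+\log(\eta^{-1})\leq u-u/n\leq 2Nt^{2}\leq N/8$. So (R) applies, and $|\alpha\Chat-\E X'|\leq\sqrt{2}\,c\,\sigma t$ except with probability $3\ee^{-u}$. Add the two errors and divide by $\alpha$.
\end{proof}

\subsubsection{Comparison of estimation error bounds}

In \cite{HH}, the bias in (\ref{eqn:biasvar}) is bounded through $|\Vhat-V_{\alpha}|$. Passing from mass to distance costs $1/\gamma$ and passing back costs $\lambda$, so $V_{\alpha/2}$ appears there multiplied by $\lambda/\gamma>1$.

The pointwise result \cite[Thm.~3]{HH} is stated for $N=M\geq\log(\delta^{-1})\max\{(2\gamma)^{-2},14/(3\alpha)\}$. The main theorem does not need this range. For comparison, Proposition \ref{prop:small} in the appendix proves the pointwise bound without A1 or the factor $\lambda/\gamma$, for $N=M\geq 16\log(\delta^{-1})/(3\alpha)$. We do not recover the constant $14/3$ in that auxiliary statement. It comes from the exponent $3M\alpha/14$ in \cite[Lem.~2]{HH}, whereas the exact large-deviation exponent is asymptotic to the smaller quantity $(\log 2-1/2)M\alpha$ as $\alpha\to 0$.

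\subsection{CVaR-driven learning algorithms}\label{sec:dynamic}

We now let $w$ vary. The following is assumption A2 of \cite{HH} with A1 removed. We make explicit that $\WW$ is closed, as the projection step requires.
\begin{itemize}
\item[(A)] The set $\WW$ is closed and convex, with diameter $0<\Delta<\infty$. Each $L(\cdot;z)$ is convex and $\lambda_{L}$-Lipschitz. The quantities $\sbar$ and $\Vbar_{\alpha}$ are finite, where $\sbar:=\sup_{w\in\WW}\sigma_{\alpha}(w)$ and $\Vbar_{s}:=\sup_{w\in\WW}V_{s}(w)$.
\end{itemize}
Write
\begin{align*}
G:=\frac{\sqrt{\lambda_{L}^{2}+(1-\alpha)^{2}}}{\alpha}>1,
\qquad
D:=\sqrt{\Delta^{2}+\Vbar_{\alpha}^{2}}.
\end{align*}
The learner works on $\WW\times[0,\Vbar_{\alpha}]$, which has diameter $D$, with the objective
\begin{align*}
f_{\alpha}(w,v;z):=v+\frac{[L(w;z)-v]_{+}}{\alpha}
=\max\left\{v,\ \frac{L(w;z)-(1-\alpha)v}{\alpha}\right\}.
\end{align*}
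As a maximum of two convex $G$-Lipschitz functions of $(w,v)$, it is convex and $G$-Lipschitz. Its expectation $F_{\alpha}(w,v)$ satisfies
\begin{align}\label{eqn:RU}
F_{\alpha}(w,v)\geq v+\frac{1}{\alpha}\E\,(L(w;Z)-v)I_{\{L(w;Z)\geq V_{\alpha}(w)\}}=C_{\alpha}(w),
\end{align}
with equality at $v=V_{\alpha}(w)$. For $h=\lambda_{L}\|w-w'\|$, this gives $C_{\alpha}(w)\leq F_{\alpha}(w,V_{\alpha}(w')+h)\leq C_{\alpha}(w')+h$. So $C_{\alpha}$ is $\lambda_{L}$-Lipschitz, and it has a minimizer $w^{\ast}\in\WW$.

\begin{algo}[SGD with robust validation, from \cite{HH}]\label{algo:dynamic}
The inputs are two independent i.i.d.\ samples $\mathbf{Z}_{n}$ and $\mathbf{Z}_{n}'$ of size $n$, a point $x_{0}\in\WW\times[0,\Vbar_{\alpha}]$, and an integer $1\leq k\leq n$.
\begin{enumerate}
\item Partition $\mathbf{Z}_{n}$ into $k$ blocks, each of size at least $\lfloor n/k\rfloor$.
\item On block $j$, with points $Z_{1},\ldots,Z_{m}$, take the step size $\beta=D/(G\sqrt{m})$ and iterate
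\begin{align*}
x_{i}=\Pi(x_{i-1}-\beta g_{i}),\qquad g_{i}\in\partial f_{\alpha}(x_{i-1};Z_{i}),
\end{align*}
where $\Pi$ projects onto $\WW\times[0,\Vbar_{\alpha}]$. Let $\wbar^{(j)}$ be the $w$-part of $m^{-1}\sum_{i=1}^{m}x_{i-1}$.
\item For each $j$, apply Algorithm \ref{algo:static} to the losses of $\wbar^{(j)}$ on $\mathbf{Z}_{n}'$, with $N=\lfloor n/2\rfloor$ and $M=\lceil n/2\rceil$. Return the candidate $\wbar^{(\star)}$ with the smallest estimate.
\end{enumerate}
\end{algo}

\noindent As in \cite{HH}, the sub-gradients satisfy $\|g_{i}\|\leq G$. This is automatic if the loss is convex and $\lambda_{L}$-Lipschitz on a neighbourhood of $\WW$, and is otherwise the usual convention at boundary points.

\begin{thm}\label{thm:dynamic}
Assume \textup{(A)} and \textup{(R)}, let $\delta\in(0,1)$, and run Algorithm \ref{algo:dynamic} with $k=\lceil\log(2\lceil\log(\delta^{-1})\rceil\delta^{-1})\rceil$, using $\rmean$ at level $\eta=3\delta/(\ee k)$. With probability at least $1-3\delta$,
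\begin{align}\label{eqn:main}
\begin{split}
C_{\alpha}(\wbar^{(\star)})-C_{\alpha}^{\ast}
&\leq\frac{2\sqrt{2}}{\alpha}\left(c\,\sbar+\frac{\Vbar_{\alpha/2}}{\sqrt{2}}\right)\sqrt{\frac{1+\log(5\delta^{-1})}{n}}\\
&\qquad+\frac{\ee}{\alpha}\sqrt{\frac{k(\lambda_{L}^{2}+(1-\alpha)^{2})(\Delta^{2}+\Vbar_{\alpha}^{2})}{n}}.
\end{split}
\end{align}
\end{thm}

\begin{rmk}[Discussion of the original statement and proof]
The bound in \cite[Thm.~4]{HH} is (\ref{eqn:main}) with $\Vbar_{\alpha/2}$ multiplied by $\lambda/\gamma>1$, so it follows from Theorem \ref{thm:dynamic}. Two details of that statement need comment. First, its step size is printed with $\Delta^{2}+\Vbar_{\alpha}$; we read this as $\Delta^{2}+\Vbar_{\alpha}^{2}$, which is what its proof uses \cite[Lem.~6]{HH}. Second, \cite{HH} requires (\ref{eqn:subg}) at every confidence level, and its theorem does not say which level is passed to $\rmean$. We use only the one level given above.

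As written, the union bound in \cite{HH} yields $\log(10\lceil\log(\delta^{-1})\rceil\delta^{-1})$ where the statement has $\log(5\delta^{-1})$. That proof also treats $n/k$ as an integer, and inherits a sample size condition that the statement omits. Inequality (\ref{eqn:select}) below already implies the bound that argument establishes. The last step of our proof serves only to reach the bound as printed.
\end{rmk}

The proof needs one fact about the sub-processes.

\begin{lem}[Tail bound for averaged SGD]\label{lem:sgd}
For any $s>0$, a candidate $\wbar$ computed from a block of size $m$ satisfies, with probability at least $1-\ee^{-s}$,
\begin{align*}
C_{\alpha}(\wbar)-C_{\alpha}^{\ast}\leq\bigl(1+\sqrt{2s}\bigr)\frac{GD}{\sqrt{m}}.
\end{align*}
\end{lem}
\begin{proof}
Let $x^{\ast}:=(w^{\ast},V_{\alpha}(w^{\ast}))\in\WW\times[0,\Vbar_{\alpha}]$ and $\xi_{i}:=f_{\alpha}(x_{i-1};Z_{i})-f_{\alpha}(x^{\ast};Z_{i})$. Then $|\xi_{i}|\leq GD$. Since $f_{\alpha}$ is convex and $\Pi$ is non-expansive,
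\begin{align*}
\xi_{i}\leq\langle g_{i},x_{i-1}-x^{\ast}\rangle
\leq\frac{\|x_{i-1}-x^{\ast}\|^{2}-\|x_{i}-x^{\ast}\|^{2}}{2\beta}+\frac{\beta G^{2}}{2}.
\end{align*}
Summing gives $\sum_{i}\xi_{i}\leq GD\sqrt{m}$. With $\FF_{i}$ generated by $Z_{1},\ldots,Z_{i}$, inequality (\ref{eqn:RU}) and convexity give
\begin{align*}
m\bigl(C_{\alpha}(\wbar)-C_{\alpha}^{\ast}\bigr)
\leq\sum_{i=1}^{m}\bigl(F_{\alpha}(x_{i-1})-F_{\alpha}(x^{\ast})\bigr)
=\sum_{i=1}^{m}\E[\xi_{i}\mid\FF_{i-1}].
\end{align*}
By (\ref{eqn:azuma}), the last sum is at most $\sum_{i}\xi_{i}+GD\sqrt{2sm}$, except with probability $\ee^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dynamic}]
We may assume $\delta<1/3$. Write $E_{j}:=C_{\alpha}(\wbar^{(j)})-C_{\alpha}^{\ast}$ and
\begin{align*}
u:=1+\log\frac{k}{\delta},\qquad
\ell:=1+\log\frac{5}{\delta},\qquad
K:=\frac{2(\sqrt{2}\,c\,\sbar+\Vbar_{\alpha/2})}{\alpha\sqrt{n}},\qquad
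\varepsilon:=\frac{GD}{\sqrt{\lfloor n/k\rfloor}}.
\end{align*}
Then $\eta=3\ee^{-u}$, and (\ref{eqn:main}) reads $E_{\star}\leq K\sqrt{\ell}+\ee\,GD\sqrt{k/n}$. With $q:=\lceil\log(\delta^{-1})\rceil\geq 2$, we have $3\leq k\leq 2q$, because $1<\log(2q)\leq q$. Hence $\ee^{-k}\leq\delta/(2q)\leq\delta/k$, and so $3\leq u\leq k+1$.

\emph{Small samples.} If $n\leq\ee^{2}k/\alpha^{2}$, then $E_{\star}\leq\lambda_{L}\Delta\leq\alpha GD\leq\ee\,GD\sqrt{k/n}$, and we are done. So let $n>\ee^{2}k/\alpha^{2}$. Then $n/k>29$, and $u\leq k+1\leq\ee^{2}k/4\leq n\alpha^{2}/4$, so Theorem \ref{thm:static} applies.

\emph{Selection.} The blocks are independent, so Lemma \ref{lem:sgd} with $s=1$ gives $\min_{j}E_{j}\leq(1+\sqrt{2})\varepsilon$, except with probability $\ee^{-k}\leq\delta/3$. Conditionally on $\mathbf{Z}_{n}$, Theorem \ref{thm:static} shows that all $k$ validation estimates have error at most $K\sqrt{u}/2$, except with probability $7k\ee^{-u}=7\delta/\ee$. Since $1/3+7/\ee<3$, with probability at least $1-3\delta$ we have
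\begin{align}\label{eqn:select}
E_{\star}\leq(1+\sqrt{2})\varepsilon+K\sqrt{u}.
\end{align}

\emph{Replacing $u$ by $\ell$.} Lemma \ref{lem:sgd} with $s=u$ gives $\max_{j}E_{j}\leq\varepsilon+\sqrt{2}\,\varepsilon\sqrt{u}$, except with probability $k\ee^{-u}=\delta/\ee$. Use this bound if $K>\sqrt{2}\,\varepsilon$, and (\ref{eqn:select}) otherwise. The choice is not random, so with probability at least $1-3\delta$,
\begin{align}\label{eqn:min}
E_{\star}\leq(1+\sqrt{2})\varepsilon+\min\{K,\sqrt{2}\,\varepsilon\}\sqrt{u}.
\end{align}
With $y:=1+\log(\delta^{-1})$, the tangent to $\log$ at $10$ gives $k\leq y+\log(2y)\leq\frac{6}{5}y+\log 10-1\leq\frac{6}{5}\ell$. By concavity of the square root and the inequality $\log x\leq 2\sqrt{x}/\ee$,
\begin{align*}
\sqrt{u}-\sqrt{\ell}\leq\frac{\log(k/5)}{2\sqrt{\ell}}\leq\frac{1}{\ee}\sqrt{\frac{k}{5\ell}}\leq\frac{\sqrt{6}}{5\ee}<0.181.
\end{align*}
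Thus (\ref{eqn:min}) implies $E_{\star}\leq K\sqrt{\ell}+(1+1.181\sqrt{2})\varepsilon$. Finally, $n/k>29$ gives $\varepsilon\leq\sqrt{30/29}\,GD\sqrt{k/n}$, and $(1+1.181\sqrt{2})\sqrt{30/29}<2.716<\ee$.
\end{proof}

\section{Future directions}

Applied to a single run on all $n$ points, Lemma \ref{lem:sgd} gives excess CVaR at most $(1+\sqrt{2\log(\delta^{-1})})GD/\sqrt{n}$ with probability $1-\delta$, with no variance term. That is a different algorithm, so this fact does not prove Theorem \ref{thm:dynamic}. It does suggest that robust validation matters most when the gradients are also heavy-tailed. Theorem \ref{thm:static} does not use the Lipschitz property of the loss, and so remains available in that setting. It would also be of interest to find the best dependence on $\alpha$ for Algorithm \ref{algo:dynamic}, since (\ref{eqn:azuma}) ignores the small variance of tail indicators.

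\appendix

\section{Technical appendix}

Neither result proved here is needed to derive Theorem \ref{thm:dynamic} from its hypotheses.

\begin{proof}[Proof of Lemma \ref{lem:subroutines}]
The arguments are standard \cite{DLLO,Catoni,HollandPB}. Write $x:=\log(\eta^{-1})$ and $\mu:=\E U_{1}$, assume $\sigma>0$, and let $a:=c\sigma\sqrt{(1+x)/N}$.

\emph{Median-of-means} takes the median of the means of $b=\lceil x\rceil$ disjoint blocks, each of size at least $\lfloor N/b\rfloor\geq N/(2b)$. With $c=2\sqrt{2}\,\ee$, Chebyshev's inequality shows that each block mean has error above $a$ with probability at most $(2\ee)^{-2}$. The median has error above $a$ only if at least half the blocks do, which has probability at most $2^{b}(2\ee)^{-b}\leq\eta$. (This is the constant given in \cite[Lem.~3]{Holland}, while \cite[Lem.~1]{HH} lists $2\sqrt{\ee}$. Our theorems hold with any $c$ for which (R) is true.)

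For the other two estimators, let $\psi$ be continuous and non-decreasing, with
\begin{align*}
-\log(1-y+y^{2}/2)\leq\psi(y)\leq\log(1+y+y^{2}/2),\qquad y\in\RR.
\end{align*}

\emph{Catoni's estimator} is a root $\widehat{\mu}$ of $\sum_{i}\psi((U_{i}-\widehat{\mu})/s)=0$. With $c=2$ we have $a\leq\sigma$; take $s=2\sigma^{2}/a$. If $\widehat{\mu}>\mu+a$, then $S:=\sum_{i}\psi((U_{i}-\mu-a)/s)\geq 0$, and
\begin{align*}
\PP\{S\geq 0\}\leq\E\,\ee^{S}
\leq\left(1-\frac{a}{s}+\frac{\sigma^{2}+a^{2}}{2s^{2}}\right)^{N}
\leq\exp\left(-\frac{Na^{2}}{4\sigma^{2}}\right)=\frac{\eta}{\ee}.
\end{align*}
The lower tail is symmetric.

\emph{Soft truncation} is $\widehat{\mu}=(s/N)\sum_{i}\psi(U_{i}/s)$. If $\E U_{1}^{2}\leq\sigma^{2}$, then $\E\exp(\pm N(\widehat{\mu}-\mu)/s)\leq\exp(N\sigma^{2}/(2s^{2}))$. With $c=\sqrt{2}$ and $s=\sigma^{2}/a$, Markov's inequality bounds each tail by $\exp(-Na^{2}/(2\sigma^{2}))=\eta/\ee$.
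\end{proof}

\begin{prop}[Pointwise bound for smaller samples]\label{prop:small}
Run Algorithm \ref{algo:static} with $N=M\geq 16\log(\delta^{-1})/(3\alpha)$, and suppose that $\rmean$ satisfies (\ref{eqn:subg}) for this $N$ at level $\eta=\delta$. With probability at least $1-5\delta$,
\begin{align*}
|\Chat-C_{\alpha}|\leq\frac{1}{\alpha}\left(c\,\sigma_{\alpha}+\frac{V_{\alpha/2}}{\sqrt{2}}\right)\sqrt{\frac{1+\log(\delta^{-1})}{M}}.
\end{align*}
\end{prop}
\begin{proof}
We may assume $\delta<1/5$. Take $t=\sqrt{(1+\log(\delta^{-1}))/(2M)}$, which lies in $[1/M,1/3]$. The event of Lemma \ref{lem:bracket} fails with probability at most $(1+\ee^{4/3})\delta/\ee<2\delta$. Let $B_{s}$ be the number of $Y_{i}>V_{s}$, a binomial variable with mean $sM$. Markov's inequality, applied to $2^{B_{\alpha/2}}$ and $2^{-B_{2\alpha}}$, gives
\begin{align*}
\PP\{\Vhat>V_{\alpha/2}\}&\leq\PP\{B_{\alpha/2}\geq\alpha M\}\leq 2^{-\alpha M}\ee^{\alpha M/2}\leq\delta,\\
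\PP\{\Vhat<V_{2\alpha}\}&\leq\PP\{B_{2\alpha}\leq\alpha M+1\}\leq 2^{\alpha M+1}\ee^{-\alpha M}\leq 2\delta^{3/2}\leq\delta.
\end{align*}
Outside these three events, $\Vhat$ lies in both $[V_{\alpha+t},V_{\alpha-t}]$ and $[V_{2\alpha},V_{\alpha/2}]$, which is all that (\ref{eqn:biasvar}) used. Apply (\ref{eqn:subg}) conditionally on the $Y_{i}$, and add the two errors.
\end{proof}

\end{document}
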